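# When Is One Coded Combination Worth $M$ Messages? Private Coded Side Information, Colluding Servers, and MDS Codes

Claude

*Autonomous unpublished manuscript*

## Abstract

In Private Information Retrieval with Private Coded Side Information (PIR-PCSI), $N$ servers each store $K$ messages, and a user holds one random $\mathbb F_q$-linear combination of $M$ of them. We consider a user who wants a message outside this combination and must hide both its index and the support of the combination. For non-colluding servers and $q\ge K$, the combination is known to be as useful as the $M$ messages themselves. We ask for which fields, numbers of servers, and collusion thresholds $T$ this is true.

If a linear $[K,K-M]$ MDS code over $\mathbb F_q$ exists, we show that the capacity is $\left(1+T/N+\dots+(T/N)^{K-M-1}\right)^{-1}$, as with $M$ uncoded messages. If no such code exists, the rate is bounded away from this value, uniformly in the message length. We prove this converse for arbitrary protocols when $T\ge2$ or $N=1$, and for linear protocols when $T=1$. Throughout, queries are independent of the message contents. For prime $q$ and $2\le M\le K-2$, the MDS condition is exactly $q\ge K-1$. Our scheme also determines the capacity of private linear computation from colluding replicated servers.

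## I. Introduction

Private Information Retrieval (PIR) allows a user to download one of $K$ messages from $N$ replicated servers without disclosing which one [1], [2]. Suppose that any $T$ servers may compare their queries, and write

$$\rho\triangleq T/N,\qquad D(k)\triangleq 1+\rho+\dots+\rho^{k-1}.$$

The capacity is then $1/D(K)$ [3]. If the user already holds $M$ other messages, whose identities must also stay hidden, the capacity rises to $1/D(K-M)$. This was shown in [4] for one server and in [5] in general. Neither value depends on the field, because long messages can be processed over an extension field.

In the PIR-PCSI problem [6], the user holds only one random linear combination of the $M$ messages. Kazemi, Karimi, Heidarzadeh, and Sprintson [7] showed that for $T=1$ the capacity is still $1/D(K-M)$. Their protocol requires $q\ge K$. It forms $K-M$ super-messages with a generalized Reed–Solomon code and then applies the Private Computation (PC) scheme of Sun and Jafar [8].

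We ask what this equivalence between one combination and $M$ messages depends on. The protocol of [7] gives all servers the same code, yet privacy only requires that each coalition find every demand and support plausible. Different servers might therefore be shown different structures, and extra servers might compensate for a small field. Collusion, on the other hand, might destroy the equivalence, because the scheme of [8] protects against single servers only.

The closest results on the field size concern one server. Lu and Jafar [9] found the single-server capacity over $\mathbb F_2$ and showed that this field is the worst case. For uncoded side information, Kadhe et al. [10] identified optimal scalar-linear single-server protocols with MDS codes. That result places no restriction on the field once messages are long. For colluding servers, Karpuk [11] gave a PC scheme of rate $1-T/N$, which is below $1/D(k)$ for every finite $k$.

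### A. Main Contributions

We show that an MDS code over the field of the coefficients is sufficient for the equivalence, for all $N$ and $T$. The main ingredient is a capacity-achieving PC scheme for colluding servers. It writes the alternating sums of [8] as maps on exterior powers, and combines them with the layer sizes and MDS coding of [3]. Every coalition then sees a uniformly random injective linear map, whichever combination is requested.

We also show that the code is necessary, for arbitrary protocols if $T\ge2$ or $N=1$, and for linear protocols if $T=1$. The proof extracts an MDS code over $\mathbb F_q$ from the entropies of any sequence of protocols whose rates approach $1/D(K-M)$. In these cases, neither more servers nor longer messages can replace the code. For nonlinear protocols with $T=1<N$, we do not prove necessity in general.

Finally, we determine the largest possible loss. Over every field the combination is worth at least one uncoded message. Over $\mathbb F_2$ with $M\le K/2$, it is worth exactly one.

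## II. Problem Formulation

Let $q$ be a prime power, $1\le T\le N$, and $1\le M\le K-1$. We write $[K]=\{1,\dots,K\}$, denote the unit vectors by $e_1,\dots,e_K$, and omit the braces around singletons.

Each server stores independent messages $X_1,\dots,X_K$, each uniform on $\mathbb F_q^m$ and hence of entropy $L=m\log_2q$. The *side information index set* $S$ is a uniform $M$-subset of $[K]$. Given $S$, the *coefficient vector* $c\in\mathbb F_q^K$ is uniform among the vectors with support exactly $S$. Independently of $c$, the *demand index* $W$ is uniform on $[K]\setminus S$. The user knows $W$, $S$, $c$, and

$$Y=\sum_{i\in S}c_iX_i .$$

This is Model I of [7].

The user sends a query $Q_n$ to server $n$. The server returns an answer $A_n$, which is a function of $Q_n$ and the messages. As in [9], the tuple $(W,S,c,Q_1,\dots,Q_N)$ is independent of the messages. A protocol must satisfy two conditions.

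- **Recoverability:** $X_W$ is determined by the answers, the queries, and $(W,S,c,Y)$.
- **$(W,S)$-privacy:** for every $\mathcal T\subseteq[N]$ with $|\mathcal T|\le T$, the queries $Q_{\mathcal T}$ are independent of $(W,S)$.

A protocol is *linear* if, for each query, the answer is an $\mathbb F_q$-linear function of the $Km$ stored symbols. This includes all protocols that are linear over an extension of $\mathbb F_q$.

The *rate* is $L/H(A_{[N]}\mid Q_{[N]})$. Our protocols attain their stated rates even if every transmitted symbol is counted, so the results hold under that convention too. The *capacity* $C_q$ is the supremum of the rate over all $m$ and all protocols. The *linear capacity* $C_q^{\rm lin}$ is the same supremum over linear protocols.

A $[K,K-M]_q$ *MDS code* is a $(K-M)$-dimensional subspace of $\mathbb F_q^K$ whose nonzero vectors all have weight at least $M+1$.

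## III. Main Results

**Theorem 1.** *If a $[K,K-M]_q$ MDS code exists, and in particular if $q\ge K-1$, then for all $1\le T\le N$,*

$$C_q=C_q^{\rm lin}=\left(1+\frac TN+\dots+\Big(\frac TN\Big)^{K-M-1}\right)^{-1}.$$

**Theorem 2.** *Suppose that no $[K,K-M]_q$ MDS code exists.*

*(a) If $T\ge2$ or $N=1$, then $C_q<1/D(K-M)$.*

*(b) If $T=1$, then $C_q^{\rm lin}<1/D(K-M)$.*

For prime $q$ and $2\le k\le K-2$, a $[K,k]_q$ MDS code exists if and only if $K\le q+1$. This is Ball's theorem [12], together with the classical facts in [13, Ch. 11]. It makes the criterion explicit for the prime fields used in [7].

**Corollary 1.** *Let $q$ be prime and $2\le M\le K-2$. Then $C_q^{\rm lin}=1/D(K-M)$ if and only if $q\ge K-1$. If $T\ge2$ or $N=1$, the same holds for $C_q$.*

For other fields the criterion can depend on $M$. For example, when $q=4$ and $K=6$, it holds for $M=3$ because of the hexacode, and fails for $M=2$ and $M=4$.

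**Theorem 3.** *For every $q$, we have $C_q\ge C_q^{\rm lin}\ge 1/D(K-1)$. Both inequalities are equalities if $q=2$ and $M\le K/2$.*

The single-server values in Theorem 3 are due to [9, Theorem 8]. The theorem shows that the capacity formula of [7] needs a hypothesis on the field even when nonlinear protocols are allowed.

Our achievability results rest on the following theorem, which extends [8, Theorem 1] to colluding servers.

**Theorem 4.** *Suppose that $N$ servers each store $r$ independent messages. A user wants a nonzero $\mathbb F_q$-linear combination of them, whose coefficients must be hidden from any $T$ servers. The capacity of this problem is $1/D(r)$.*

Section IV contains the protocols, and Section V contains the converse proofs.

## IV. Achievability

### A. Private Computation with Colluding Servers

Let $r\ge1$ and $\ell=N^r$, and let $\mathbb F$ be an extension of $\mathbb F_q$ with $|\mathbb F|\ge\ell$. Let $V$ be an $r$-dimensional $\mathbb F$-space. Suppose that the servers hold vectors $Z_u\in\mathbb F^\ell$ that depend linearly on $u\in V$. The user wants $Z_v$ for a private $v\ne0$.

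A *level-$k$ request* is a linear map $\phi:\bigwedge^{k-1}V\to\mathbb F^\ell$. The server responds with the linear functional on $\bigwedge^kV$ given by

$$A_\phi(u_1\wedge\dots\wedge u_k)=\sum_{j=1}^k(-1)^{j-1}\,\phi(u_1\wedge\dots\widehat{u_j}\dots\wedge u_k)\cdot Z_{u_j},$$

where the hat marks an omitted factor. The right side is multilinear and alternating, so $A_\phi$ is well defined. It takes $\binom rk$ symbols to transmit, and it is linear in $\phi$.

**$T$-Private Computation protocol.** For each $k\in[r]$, every server receives

$$\alpha_k=T^{r-k}(N-T)^{k-1}$$

requests of level $k$, where $0^0=1$. They are constructed as follows.

***Step 1:*** The user fixes a decomposition $V=\langle v\rangle\oplus V'$ and a basis of each $\bigwedge^jV'$. A level-$k$ request $\phi$ is then specified by the two maps

$$\phi^0(y)=\phi(y)\quad\big(y\in\textstyle\bigwedge^{k-1}V'\big),\qquad \phi^1(y)=\phi(v\wedge y)\quad\big(y\in\textstyle\bigwedge^{k-2}V'\big).$$

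The second map is absent when $k=1$.

***Step 2:*** Over all requests to all servers, the maps $\phi^0$ are specified by

$$\sum_{k=1}^rN\alpha_k\binom{r-1}{k-1}=N^r=\ell$$

values on basis elements. The user chooses these values to be a uniformly random ordered basis of $\mathbb F^\ell$.

***Step 3:*** For each $k<r$, the user encodes the $N\alpha_k$ maps $\phi^0$ of level $k$ with a fixed systematic $[N(\alpha_k+\alpha_{k+1}),N\alpha_k]$ MDS code over $\mathbb F$. Such a code exists because its length is at most $\ell$. The $N\alpha_{k+1}$ parity maps become the maps $\phi^1$ of level $k+1$.

***Step 4:*** The user sends each request as a matrix with respect to a fixed public basis of $\bigwedge^{k-1}V$, and the servers respond.

**Lemma 1.** *The user recovers $Z_v$ from $\ell D(r)$ downloaded symbols. The joint distribution of the requests to any $T$ servers does not depend on $v$.*

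*Proof.* For $T<N$, the number of downloaded symbols is

$$N\sum_{k=1}^r\binom rk\alpha_k=N\,\frac{N^r-T^r}{N-T}=\ell D(r).$$

For $T=N$ it is $r\ell$, which also equals $\ell D(r)$.

For a level-$k$ request, the definition of $A_\phi$ gives

$$
\begin{aligned}
A_\phi(y)&=A_{\phi^0}(y), && y\in\textstyle\bigwedge^kV',\\
A_\phi(v\wedge y)&=\phi^0(y)\cdot Z_v-A_{\phi^1}(y), && y\in\textstyle\bigwedge^{k-1}V',
\end{aligned}
$$

where the last term is absent when $k=1$. By Step 3, $\phi^1$ is a known linear combination of the maps $\phi^0$ of level $k-1$. The first identity, applied at level $k-1$, therefore gives the user $A_{\phi^1}$. The second identity then gives every $\phi^0(y)\cdot Z_v$. By Step 2, these values determine $Z_v$.

For privacy, fix $T$ servers. For each $k<r$, they hold

$$T(\alpha_k+\alpha_{k+1})=N\alpha_k$$

coordinates of the $k$-th code in Step 3, and these form an information set. Fix a basis element $y$ of $\bigwedge^{k-1}V'$. Their vectors $\phi(y)$ at level $k$ and $\phi(v\wedge y)$ at level $k+1$ are thus a fixed invertible transform of all $N\alpha_k$ vectors $\phi^0(y)$ of level $k$. For $k=r$, they hold a subset of the vectors $\phi^0(y)$.

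A fixed invertible transform of a uniformly random basis is again a uniformly random basis. Hence the requests to these servers together form a uniformly random injective linear map

$$\bigoplus_{k=1}^r\Big(\textstyle\bigwedge^{k-1}V\Big)^{\oplus T\alpha_k}\longrightarrow\mathbb F^\ell .$$

This distribution does not involve $v$ or $V'$. ∎

From now on, we take $m=\ell\,[\mathbb F:\mathbb F_q]$ and identify $\mathbb F_q^m$ with $\mathbb F^\ell$ by a fixed $\mathbb F_q$-linear bijection.

*Proof of Theorem 4.* Apply Lemma 1 with $V=\mathbb F^r$ and $Z_u=\sum_iu_iX_i$. Conversely, the possible demands include the $r$ messages themselves, and the capacity of $T$-private retrieval of one of $r$ independent messages is $1/D(r)$ [3]. ∎

### B. The $T$-Private PIR-PCSI Protocol

Let $r=K-M$. Fix a public $[K,r]_q$ MDS code, and let $V\subseteq\mathbb F^K$ be its span over $\mathbb F$. Every $(M+1)$-subset of $[K]$ is the support of a codeword of the original code. Fix one such codeword for each subset. The scaling in Step 1 below follows [6], [7].

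***Step 1:*** Let $v$ be the chosen codeword with support $S\cup W$. The user sets $\beta_i=c_i/v_i$ for $i\in S$ and draws the other $\beta_i$ independently and uniformly from $\mathbb F_q^\times$. The vector $\beta$ is sent to every server.

***Step 2:*** The servers define $Z_u=\sum_i\beta_iu_iX_i$ for $u\in V$.

***Step 3:*** The user retrieves $Z_v$ with the $T$-Private Computation protocol.

**Example 1.** Let $N=3$, $T=2$, $K=4$, $M=2$, $q=3$, and $\mathbb F=\mathbb F_9$. Use the code generated by $v=(1,1,1,0)$ and $u=(0,1,2,1)$. Suppose that $W=1$ and $Y=X_2+2X_3$, and that Step 1 gives $\beta=(1,1,2,1)$. Then

$$a\triangleq Z_v=X_1+Y,\qquad b\triangleq Z_u=X_2+X_3+X_4 .$$

The user draws a basis $\phi_1,\dots,\phi_6,\psi_1,\psi_2,\psi_3$ of $\mathbb F^9$. A $[9,6]$ MDS code applied to $\phi_1,\dots,\phi_6$ gives parities $\chi_1,\chi_2,\chi_3$. The answers are as follows.

| Server 1 | Server 2 | Server 3 |
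|---|---|---|
| $\phi_1\cdot a,\ \phi_1\cdot b$ | $\phi_3\cdot a,\ \phi_3\cdot b$ | $\phi_5\cdot a,\ \phi_5\cdot b$ |
| $\phi_2\cdot a,\ \phi_2\cdot b$ | $\phi_4\cdot a,\ \phi_4\cdot b$ | $\phi_6\cdot a,\ \phi_6\cdot b$ |
| $\psi_1\cdot a-\chi_1\cdot b$ | $\psi_2\cdot a-\chi_2\cdot b$ | $\psi_3\cdot a-\chi_3\cdot b$ |

The symbols $\phi_j\cdot b$ determine each $\chi_n\cdot b$, so the user obtains $a$ and then $X_1$. Any two servers see a uniformly random list of eight linearly independent vectors, in whichever basis of $V$ the requests are written. The rate is $9/15=(1+2/3)^{-1}$.

**Lemma 2.** *The $T$-Private PIR-PCSI protocol is linear, satisfies recoverability and $(W,S)$-privacy, and downloads $D(K-M)$ symbols per demanded symbol.*

*Proof.* The user obtains $Z_v=Y+\beta_Wv_WX_W$ with $\beta_Wv_W\ne0$, and hence $X_W$. Given $(W,S)$, the vector $\beta$ is uniform on $(\mathbb F_q^\times)^K$, because the coefficients $c_i$ are independent and uniform. Given $(W,S,\beta)$, the requests to any $T$ servers have the fixed distribution of Lemma 1. This proves privacy. The answers are linear by construction, and Lemma 1 gives their number. ∎

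*Proof of the lower bound in Theorem 3.* Enlarge $\mathbb F$ so that it contains elements $\xi_1,\dots,\xi_K$ that are linearly independent over $\mathbb F_q$. Put

$$V=\Big\{u\in\mathbb F^K:\sum_i\xi_iu_i=0\Big\},\qquad Z_u=\sum_iu_iX_i .$$

Since $\sum_ic_i\xi_i\neq0$, we may set $\lambda=\xi_W/\sum_ic_i\xi_i$. Then $v=e_W-\lambda c$ is a nonzero vector of $V$. Lemma 1 with $r=K-1$ privately retrieves $Z_v=X_W-\lambda Y$. ∎

## V. Converse

Throughout this section, $r=K-M$.

### A. Entropy Profiles

For a subspace $\Gamma\subseteq\mathbb F_q^K$, let $X_\Gamma=(\sum_iu_iX_i)_{u\in\Gamma}$. Where a subspace is expected, a set $B\subseteq[K]$ stands for $\langle e_i:i\in B\rangle$, and a vector stands for its span.

For a fixed realization of $(W,S,c,Q_{[N]})$ and a set $\mathcal T\subseteq[N]$, define

$$h_{\mathcal T}(\Gamma)=H(A_{\mathcal T}\mid X_\Gamma)/L ,$$

where the entropy is over the messages only. Write $h_n=h_{\{n\}}$ and $h=h_{[N]}$. The *profile* consists of $(W,S,c)$ and all the numbers $h_{\mathcal T}(\Gamma)$. It is a random point of a compact set that does not depend on $m$. The reciprocal of the rate is $\mathbb E\,h(0)$.

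Profiles have the following properties.

- **(P1)** $h_{\mathcal T}(\Gamma)$ is nonincreasing in $\Gamma$, vanishes at $\Gamma=[K]$, and satisfies $h_{\mathcal T}(\Gamma)+h_{\mathcal T}(\Gamma')\ge h_{\mathcal T}(\Gamma+\Gamma')+h_{\mathcal T}(\Gamma\cap\Gamma')$.
- **(P2)** $h_{\mathcal T}(\Gamma)$ is nondecreasing and submodular in $\mathcal T$, and $h_\emptyset=0$.
- **(P3)** For $\Gamma\subseteq\Gamma'$, the difference $h_{\mathcal T}(\Gamma)-h_{\mathcal T}(\Gamma')$ is nondecreasing in $\mathcal T$.
- **(P4)** If $c\in\Gamma$ and $e_W\notin\Gamma$, then $h(\Gamma)=1+h(\Gamma+e_W)$.
- **(P5)** If $|\mathcal T|\le T$, the family $(h_{\mathcal T'})_{\mathcal T'\subseteq\mathcal T}$ is independent of $(W,S)$.

The inequality in (P1) holds because $H(A_{\mathcal T},X_\Gamma)$ is submodular in $\Gamma$, while $H(X_\Gamma)=L\dim\Gamma$ is modular. Property (P2) is standard. The difference in (P3) is $I(A_{\mathcal T};X_{\Gamma'}\mid X_\Gamma)/L$. Properties (P4) and (P5) follow from recoverability and privacy, respectively.

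By (P5), a statement about at most $T$ servers that holds almost surely given one value of $(W,S)$ holds almost surely given every value. We call this *transfer*.

Let $\bar h_t(\Gamma)$ be the average of $h_{\mathcal T}(\Gamma)$ over all $\mathcal T$ of size $t$. By (P2), it is concave in $t$ and vanishes at $t=0$. Hence $\bar h_T\ge\rho h$, which is Han's inequality. The next lemma is the recursion of [3], [5], stated for subspaces.

**Lemma 3.** *Consider a random profile satisfying (P1)–(P5). Let $(W_j,S_j)$, $j\in[t]$, be possible values of $(W,S)$. Let $\Gamma_0\subsetneq\dots\subsetneq\Gamma_t$ be subspaces such that $\Gamma_j=\Gamma_{j-1}+e_{W_j}$ and $\Gamma_{j-1}$ contains every vector with support exactly $S_j$. Put $a_j=\mathbb E[h(\Gamma_{j-1})\mid W_j,S_j]$. Then $a_j\ge D(t-j+1)$.*

*Proof.* By (P4), $a_t\ge1$. For $j<t$,

$$
\begin{aligned}
a_j&=1+\mathbb E[h(\Gamma_j)\mid W_j,S_j]\\
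&\ge1+\mathbb E[\bar h_T(\Gamma_j)\mid W_j,S_j]\\
&=1+\mathbb E[\bar h_T(\Gamma_j)\mid W_{j+1},S_{j+1}]\ \ge\ 1+\rho\,a_{j+1}.
\end{aligned}\tag{1}
$$

The four steps use (P4), (P2), (P5), and Han's inequality. ∎

*Proof of Theorem 1.* Take $\Gamma_0=S$ and $S_j=S$, and let $W_1,\dots,W_r$ be any ordering of $[K]\setminus S$. Then

$$\mathbb E[h(0)\mid W_1,S]\ge\mathbb E[h(S)\mid W_1,S]\ge D(r).\tag{2}$$

Thus $C_q\le1/D(r)$ for every $q$. Lemma 2 gives equality when the code exists. ∎

*Proof of the upper bound in Theorem 3.* For $q=2$, the only vector with support $S$ is the indicator vector $1_S$. Take $\Gamma_0=\langle1_S\rangle$. For $j\le r$, use $S_j=S$ and any ordering $W_1,\dots,W_r$ of $[K]\setminus S$. For the next $M-1$ steps, let the $W_j$ be distinct elements of $S$, and let $S_j$ be an $M$-subset of $[K]\setminus S$. Such a subset exists because $M\le K/2$.

The vectors $1_S,e_{W_1},\dots,e_{W_{K-1}}$ are linearly independent. Lemma 3 therefore gives $\mathbb E[h(0)\mid W_1,S]\ge D(K-1)$ for every $(W_1,S)$. ∎

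### B. Profiles That Meet the Bound

We prove Theorem 2 by contraposition. Suppose that the rates of a sequence of protocols tend to $1/D(r)$, where the protocols are linear in case (b). We will construct a $[K,r]_q$ MDS code.

Such a code always exists for $M=1$ and $M=K-1$, so assume $2\le M\le K-2$. If $T=N$, all servers can be merged into one without changing the rate. We may thus assume that $T<N$ or $N=T=1$.

By compactness, the distributions of the profiles converge weakly along a subsequence. Properties (P1)–(P4) are closed conditions, and the independence in (P5) is preserved under weak limits. The limiting profile therefore satisfies (P1)–(P5) and $\mathbb E\,h(0)=D(r)$. We now work with this profile, and all statements about it hold almost surely.

**Lemma 4.** *The limiting profile satisfies the following.*

- ***(E1)*** $h(0)=h(S)$.
- ***(E2)*** $h_{\mathcal T}(S\cup W)=h(S\cup W)$ *whenever* $|\mathcal T|=T$.
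- ***(E3)*** *If $S\subsetneq B\subseteq[K]\setminus W$, then $h_{\mathcal T}(B)=\sum_{n\in\mathcal T}h_n(B)$ for every $\mathcal T\subseteq[N]$.*

*Proof.* Equality must hold throughout (2), and hence throughout (1), for every $S$ and every ordering of its complement. The first inequality of (2) gives (E1). The first inequality of (1), with $j=1$, gives (E2).

The last inequality of (1) gives $\bar h_T(B)=\rho h(B)$ for the sets $B$ in (E3). If $T<N$, concavity forces $\bar h_t(B)$ to be linear in $t$, so $h(B)=\sum_nh_n(B)$. This identity is trivial for $N=1$. By subadditivity, it implies the identity for every $\mathcal T$. ∎

Put $U=\langle c,e_W\rangle$. By (E1) and monotonicity, $h(0)=h(c)=h(S)$. Hence (P4) gives

$$h(U)=h(S\cup W)=h(0)-1.\tag{3}$$

Define $g_n(\Gamma)=h_n(0)-h_n(\Gamma)$. We will repeatedly use the following implication:

$$\Gamma\subseteq\Gamma',\quad h_n(\Gamma)=h_n(\Gamma'),\quad z\in\Gamma',\quad g_n(z)>0\quad\Longrightarrow\quad z\in\Gamma.\tag{4}$$

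Indeed, if $z\notin\Gamma$, then (P1) gives $h_n(\Gamma)+h_n(z)\ge h_n(\Gamma+z)+h_n(0)=h_n(\Gamma)+h_n(0)$, so $g_n(z)=0$.

The next lemma says that all information in a coalition's answers about $M+1$ messages concerns a single linear combination of them.

**Lemma 5.** *For every $\mathcal T$ with $|\mathcal T|\le T$ and every $(M+1)$-set $J$, there is a vector $z\in\mathbb F_q^K$ with support exactly $J$ such that $h_{\mathcal T}(z)=h_{\mathcal T}(J)$.*

*Proof.* By (3) and (P3), $h_{\mathcal T}(U)=h_{\mathcal T}(S\cup W)$. By transfer, for each $w\in J$ there is a vector $c^{(w)}$ with support $J\setminus w$ such that $U_w=\langle c^{(w)},e_w\rangle$ satisfies $h_{\mathcal T}(U_w)=h_{\mathcal T}(J)$. For distinct $w,w'\in J$, (P1) then gives

$$h_{\mathcal T}(U_w\cap U_{w'})=h_{\mathcal T}(J).$$

Since $M\ge2$, there is an index $k\in J\setminus\{w,w'\}$. Let $x\in U_w\cap U_{w'}$. If $x_k=0$, then $x\in\langle e_w\rangle\cap\langle e_{w'}\rangle=0$. If $x_k\ne0$, then $x$ is nonzero on all of $J\setminus w$ and on all of $J\setminus w'$. Thus $U_w\cap U_{w'}\subseteq\langle z\rangle$ for some $z$ with support $J$, and monotonicity proves the claim. ∎

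For $\mathcal T=\{n\}$, let $z_{n,J}$ be the first such vector in a fixed ordering, so that it is a function of $h_n$. If $g_n(J)>0$, then (4) shows that the vector in Lemma 5 is unique up to a scalar. If $g_n(J)=0$, then every vector with support $J$ qualifies.

### C. Extracting the Code

**Lemma 6.** *In both cases of Theorem 2, the following holds for every server $n$. The value $g_n(J)$ is the same for all $(M+1)$-sets $J$; call it $\delta_n$. If $\delta_n>0$, then for every $(M+2)$-set $R$, the vectors $z_{n,R\setminus k}$, $k\in R$, span a two-dimensional space.*

Any two $(M+1)$-sets are connected by exchanges of single elements. For the first assertion, it therefore suffices to compare subsets of a common $(M+2)$-set.

*Proof in case (a).* We first establish two facts for every $(M+1)$-set $J$:

1. There is one vector $z_J$ with support $J$ such that $h_n(z_J)=h_n(J)$ for all $n$.
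2. The value $h_n(J)$ does not depend on $n$.

Both are immediate for $N=1$, so let $2\le T<N$.

For the first fact, take two servers with $g_n(J)>0$ and $g_{n'}(J)>0$, and apply Lemma 5 to the pair. By (P3), the resulting vector qualifies for each server separately. Hence $z_{n,J}$ and $z_{n',J}$ are proportional. Servers with $g_n(J)=0$ impose no condition.

For the second fact, note that $|J|\le K-1$. Thus (E3) and transfer give $h_{\mathcal T}(J)=\sum_{n\in\mathcal T}h_n(J)$ whenever $|\mathcal T|=T$. When $J=S\cup W$, this sum does not depend on $\mathcal T$, by (E2). Since $T<N$, it follows that $h_n(S\cup W)=h_{n'}(S\cup W)$ for all $n,n'$. This statement involves two servers, so it transfers to every $J$.

Now fix $o\notin S\cup W$ and let $R=S\cup\{W,o\}$. For $k\in R\setminus o$, the vector $z_{R\setminus k}$ is nonzero at $o$, so it lies outside $U$. Therefore

$$
\begin{aligned}
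\sum_nh_n(R\setminus W)-1=h(R)&\le h(U+z_{R\setminus k})\\
&\le h(z_{R\setminus k})-1\\
&\le\sum_nh_n(R\setminus k)-1.
\end{aligned}\tag{5}
$$

The equality uses (E3) and (P4). The first inequality is monotonicity, the second uses (P1) and (3), and the third uses subadditivity and the first fact.

By the second fact, (5) gives $h_n(R\setminus W)\le h_n(R\setminus k)$ for every $n$. By transfer, this holds for every $(M+2)$-set and every ordered pair of its elements. The first assertion follows.

Suppose that $\delta_n>0$. Taking $k=W$ in (5) gives $h(U+z_{R\setminus W})=h(R)$. By (P3), the same identity holds for $h_n$. Hence, by (4), every $z_{n,R\setminus k}$ lies in $U+z_{n,R\setminus W}$. Likewise, (3), (P3), and (4) give $z_{n,R\setminus o}\in U$, so $U=\langle z_{n,R\setminus o},e_W\rangle$. With $\Pi=\langle z_{n,R\setminus o},z_{n,R\setminus W}\rangle$, we obtain

$$z_{n,R\setminus k}\in\Pi+e_W\qquad\text{for all }k\in R .$$

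This implication concerns $h_n$ alone. By transfer, it holds for every $(M+2)$-set $R$ and every choice of two distinct elements of $R$ in the roles of $W$ and $o$. In particular, the same vectors lie in $\Pi+e_o$.

Suppose that one of them lies outside the plane $\Pi$. Then $\Pi+e_W=\Pi+e_o$. This three-dimensional space contains $e_W$ and $e_o$, so its projection onto $R\setminus\{W,o\}$ has dimension one. However, the projection of $z_{n,R\setminus o}$ has no zero entry. For $i\in R\setminus\{W,o\}$, the projection of $z_{n,R\setminus i}$ has a zero entry and is nonzero, because $M\ge2$. These two projections are independent, which is a contradiction. ∎

When $T=1$, statements about two servers cannot be transferred. We use an additional inequality for linear protocols instead.

*Proof in case (b).* Fix $o\notin S\cup W$, and put $R=S\cup\{W,o\}$ and $B=[K]\setminus W$. For each $n$, let $y_n,y_n'$ be vectors supported in $R$ that are nonzero at both $W$ and $o$. Let $y_n''$ be any nonzero vector in their span. We claim that every profile of a linear protocol satisfies

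$$\sum_n\big[g_n(y_n)+g_n(y'_n)-g_n(y''_n)\big]\le\big[h(S\cup W)-h(R)\big]+\Big[\sum_nh_n(B)-h(B)\Big].\tag{6}$$

To prove this, fix the queries. Let $\mathcal A_n\subseteq\mathbb F_q^m\otimes\mathbb F_q^K$ be the span of the linear functionals returned by server $n$, and let $\mathcal A=\sum_n\mathcal A_n$. Let $\pi_i$ extract the part of a functional that acts on $X_i$. The spaces

$$E_n=\{\phi:\phi\otimes y_n\in\mathcal A_n\},\qquad E'_n=\{\phi:\phi\otimes y'_n\in\mathcal A_n\}$$

have dimensions $m\,g_n(y_n)$ and $m\,g_n(y_n')$. If $\phi$ lies in both, then $\phi\otimes y''_n\in\mathcal A_n$. Hence, with $P_n=E_n+E_n'$, the left side of (6) is at most $\frac1m\sum_n\dim P_n$.

Consider the summation map $\bigoplus_nP_n\to\mathbb F_q^m$.

- Since $y_n$ and $y_n'$ are nonzero at $o$, its image lies in $\pi_o\big(\mathcal A\cap(\mathbb F_q^m\otimes R)\big)$. This space has dimension $m[h(S\cup W)-h(R)]$.
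- Since $y_n$ and $y_n'$ are nonzero at $W$, we have $P_n\subseteq\pi_W(\mathcal A_n)$. Its kernel therefore lies in the kernel of $\bigoplus_n\pi_W(\mathcal A_n)\to\pi_W(\mathcal A)$, which has dimension $m[\sum_nh_n(B)-h(B)]$.

This proves (6). These inequalities are finitely many closed conditions, so the limiting profile satisfies them as well.

For the limiting profile, the second bracket on the right of (6) vanishes by (E3). By (P4), the first bracket equals $h(S)-h(R\setminus W)$. By (E1), (E3), and subadditivity, this is at most $\sum_ng_n(R\setminus W)$.

Take distinct $i,j\in S$, and set $y_n=z_{n,R\setminus i}$ and $y_n'=z_{n,R\setminus j}$. Let $\mu_n$ be the minimum of $g_n$ over the nonzero vectors of $\langle y_n,y'_n\rangle$. Then

$$\mu_n\le\min\{g_n(R\setminus i),\,g_n(R\setminus j)\},\tag{7}$$

and (6) gives

$$\sum_n\big[g_n(R\setminus i)+g_n(R\setminus j)-\mu_n\big]\le\sum_ng_n(R\setminus W).$$

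Each term depends on a single server. By (P5), its expectation given $(W,S)$ equals its unconditional expectation. Writing $\Delta(J)=\sum_n\mathbb E\,g_n(J)$, we get

$$\Delta(R\setminus i)\le\Delta(R\setminus i)+\Delta(R\setminus j)-\sum_n\mathbb E\mu_n\le\Delta(R\setminus W).\tag{8}$$

This holds for every $(M+2)$-set $R$ and all distinct $W,o,i,j\in R$. Hence $\Delta(R\setminus k)$ does not depend on $k$, and both inequalities in (8) are equalities. Together with (7), this forces

$$\mu_n=g_n(R\setminus i)=g_n(R\setminus j)$$

almost surely, which proves the first assertion.

Suppose that $\delta_n>0$. Then $g_n$ is positive on every nonzero vector of the plane $\langle y_n,y'_n\rangle$. For each $k\in R$, this plane contains a nonzero vector that vanishes at $k$. By (4), that vector is proportional to $z_{n,R\setminus k}$. Thus the plane contains every $z_{n,R\setminus k}$. ∎

*Proof of Theorem 2.* For $o\notin S\cup W$, subadditivity and (E3) give

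$$\sum_n\delta_n\ge h(0)-h(S\cup o).$$

Since (1) and (2) are tight, the right side has conditional expectation $D(r)-D(r-1)>0$ given $(W,S)$. We can therefore fix a realization that satisfies Lemma 6 and has $\delta_n>0$ for some $n$. Write $z_J=z_{n,J}$, and let $\mathcal V\subseteq\mathbb F_q^K$ be the span of all the $z_J$.

Fix any $M$-set $S'$. We claim that the $r$ vectors $z_{S'\cup k}$, $k\notin S'$, span $\mathcal V$. We show that their span contains $z_J$ by induction on $|J\setminus S'|$.

The case $|J\setminus S'|=1$ is immediate. Otherwise, choose distinct $k,k'\in J\setminus S'$ and an index $i\in S'\setminus J$, and let $R=J\cup i$. The vectors $z_{R\setminus k}$ and $z_{R\setminus k'}$ have different supports, so they are independent. By Lemma 6, their span contains $z_J=z_{R\setminus i}$. Both $R\setminus k$ and $R\setminus k'$ have fewer elements outside $S'$ than $J$ does, which completes the induction.

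On the coordinates outside $S'$, these $r$ spanning vectors form a nonsingular diagonal matrix. Hence $\dim\mathcal V=r$, and no nonzero vector of $\mathcal V$ is supported in $S'$. Since $S'$ was arbitrary, $\mathcal V$ is a $[K,K-M]_q$ MDS code. ∎

## VI. Conclusion

For a demand outside the support, one private linear combination of $M$ messages is as useful as the messages themselves whenever a $[K,K-M]$ MDS code exists over the field of its coefficients. This holds for any number of servers and any collusion threshold. The code is also necessary for arbitrary protocols if $T\ge2$ or $N=1$, and for linear protocols if $T=1$.

Two questions remain open. One is whether nonlinear protocols can avoid the MDS condition when $T=1<N$. The other is the exact multi-server capacity when no such code exists. It lies between $1/D(K-1)$ and $1/D(K-M)$, and we determined it only for $q=2$ and $M\le K/2$.
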